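# Streaming Submodular Maximization: A Proof Without Guessing the Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does one pass over a stream suffice to collect almost half of the optimal value of a monotone submodular function? The usual answer runs many thresholds in parallel, finds one that matches the unknown optimum, and asks whether its set has filled up. We give an answer that needs neither the match nor the case distinction. Keep the best set $B$ found so far, and drop every threshold that is at most $f(B)/k$. A single chain of inequalities then gives feasibility, the memory bound and the ratio $1/2-\varepsilon$, and the algorithm never tests the size of a set. This proves the guarantees of Badanidiyuru, Mirzasoleiman, Karbasi and Krause, with the $O(k/\varepsilon)$ memory later obtained by Kazemi et al. The same chain proves the theorem for the original SIEVE-STREAMING algorithm, unchanged.

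**Keywords.** Submodularity; Data streams; Threshold algorithms

## 1. INTRODUCTION

Choosing $k$ representative items from a large collection is often modeled as maximizing a monotone submodular function. When the collection can be read only once, each item must be kept or dropped before the rest is known. Badanidiyuru et al. [1, Theorem 5.3] showed that a constant fraction of the optimal value OPT can still be secured. Their SIEVE-STREAMING algorithm achieves $(1/2-\varepsilon)\mathrm{OPT}$ in any arrival order, with $O((k\log k)/\varepsilon)$ memory and $O((\log k)/\varepsilon)$ update time.

The existing proofs are already short, and those we know share one plan. They follow a threshold close to $\mathrm{OPT}/(2k)$. They must therefore show that the algorithm keeps such a threshold, and then deal with the possibility that its set reaches $k$ elements.

In this paper we follow *the smallest threshold that is still in use*. By definition it was never dropped. With the right rule for dropping thresholds, its set cannot be full, and it bounds OPT directly in terms of the output. We retain the standard estimate for a single threshold, which we prove again in three lines, and remove most of the argument around it. No earlier result is used as a black box.

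## 2. BACKGROUND AND RELATED WORK

With random access to the data, the greedy algorithm achieves the ratio $1-1/e$ [8]. In one pass, beating $1/2$ by a constant requires memory nearly linear in the length of the stream [2].

**Thresholds matched to the optimum.** Threshold rules for streams appear in Kumar et al. [7]. From [1] we take the geometric grid of thresholds, and the observation that a threshold above every singleton value seen so far needs no work.

The closest work, and the simplest complete proof we know, is SIEVE-STREAMING++ of Kazemi et al. [4, Theorem 1]. It uses fixed thresholds, drops those below about $1/(2k)$ times the best value found, and obtains $O(k/\varepsilon)$ memory from a geometric series. We use all three ideas. Our algorithm is essentially theirs with the cutoff doubled, the size test removed, and the best set saved. The doubled cutoff may drop the very threshold that their proof follows, and it is what makes the shorter analysis possible.

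**Thresholds tied to the current value.** Kuhnle's QUICKSTREAM [5] adds an element to a set $A$ when its gain is at least $f(A)/k$, which bounds OPT by about $2f(A)$. Our bound has the same form. There, however, $A$ may be infeasible, and extracting $k$ elements lowers the ratio to about $1/4$. The fact that a threshold set of small value cannot be full is used in [6], with the threshold computed from OPT.

**Fewer queries.** Hajiaghayi, Mittal and Monemizadeh [3, Theorem 1.8] recently obtained the ratio $1/2-\varepsilon$ with $O_\varepsilon(1)$ queries per element, even under a knapsack constraint. Their construction involves Ramsey's theorem. Section 5 gives an explicit bound of this kind for a cardinality constraint.

| | SIEVE-STREAMING [1] | SIEVE-STREAMING++ [4] | Theorem 4.2 |
|---|---|---|---|
| Brackets OPT using the best singleton | yes | yes | no |
| Must keep a threshold matched to OPT | yes | yes | no |
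| Separate cases for full and non-full sets | yes | yes | no |
| Size test in the algorithm | yes | yes | no |
| Memory | $O((k\log k)/\varepsilon)$ | $O(k/\varepsilon)$ | $O(k/\varepsilon)$ |

**Table 1:** Ingredients of the three proofs. Each gives one pass, ratio $1/2-\varepsilon$ and update time $O((\log k)/\varepsilon)$.

## 3. THE STREAMING PROBLEM

The elements of $V=\{e_1,\dots,e_n\}$ arrive in an arbitrary order. We have a value oracle for $f:2^V\to\mathbb R_{\ge0}$, and we write
$$\Delta(e\mid S)=f(S\cup\{e\})-f(S)$$
for the *gain* of $e$ on $S$. The function is *monotone*, meaning that gains are nonnegative, and *submodular*, meaning that $\Delta(e\mid S)\ge\Delta(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. In particular, $\Delta(e\mid S)\le f(\{e\})$. We do not assume $f(\emptyset)=0$. Let $S^*$ maximize $f$ over sets of at most $k$ elements, and let $\mathrm{OPT}=f(S^*)$.

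**Measuring cost.** Memory counts stored elements. Update time counts the oracle queries and arithmetic operations, including locating a number in the grid below, spent on one arrival. For $k=1$, read $\log k$ as $1$ inside $O(\cdot)$. We fix $0<\varepsilon\le1/2$, since the guarantee is vacuous for larger $\varepsilon$, and use the grid
$$G=\{(1+\varepsilon)^i : i\in\mathbb Z\}.$$

## 4. THE FLOOR-SIEVE ALGORITHM

We first look at one threshold, then decide which thresholds to keep, and finally return to the algorithm of [1]. The proofs are in the Appendix.

### 4.1 Every threshold gives a bound

A *sieve* is a set that starts empty, accepts or rejects each arriving element, and never loses an element. We put no limit on its size.

**PROPOSITION 4.1.** *Let $S$ be a sieve and let $\tau>0$.*

- *If $S$ accepts only elements whose gain on arrival is at least $\tau$, then $\tau|S|\le f(S)$ at all times.*
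- *If $S$ accepts all elements whose gain on arrival is at least $\tau$, then $\mathrm{OPT}\le f(S)+k\tau$ at the end.*

### 4.2 The best value so far is enough

The second bound favors small thresholds, and the first tells us how small we can go. Let $B$ be the best set found so far, and call $\tau\in G$ *live* if it lies above the floor $f(B)/k$. The sieve $S_\tau$ of a live threshold satisfies
$$\boxed{\ \tau|S_\tau|\ \le\ f(S_\tau)\ \le\ f(B)\ <\ k\tau\ }\tag{1}$$
and so has fewer than $k$ elements. At the smallest live threshold, $k\tau$ is about $f(B)$, and the second bound says that OPT is at most about $2f(B)$. Algorithm 1 therefore maintains just the live sieves.

**Algorithm 1** FLOOR-SIEVE

```
1: B := ∅;  S_τ := ∅ for all τ ∈ G   (empty sieves are not stored)
2: for each arriving element e do
3:     B := the better of B and {e}
4:     for τ ∈ G with f(B)/k < τ ≤ f(B) do
5:         if Δ(e | S_τ) ≥ τ then S_τ := S_τ ∪ {e}
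6:     B := the best of B and the stored sieves
7:     drop every S_τ with τ ≤ f(B)/k
8: return B
```

**THEOREM 4.2.** *Algorithm 1 has the following guarantees.*

- *Its output satisfies $|B|\le k$ and $f(B)\ge\mathrm{OPT}/(2+\varepsilon)\ge(1/2-\varepsilon)\mathrm{OPT}$.*
- *It reads the stream once, with $O(k/\varepsilon)$ memory and $O((\log k)/\varepsilon)$ update time.*

### 4.3 Adaptive thresholds: The original algorithm

Theorem 4.2 attains every bound in the main theorem of [1]. That theorem is stated for a particular algorithm, reproduced below, whose acceptance rule changes as a set grows. The chain (1) covers it too, with $\tau=v/(2k)$.

**Algorithm 2** SIEVE-STREAMING [1, Algorithm 3]

```
1: m := 0;  S_v := ∅ for all v ∈ G   (empty sets are not stored)
2: for each arriving element e do
3:     m := max(m, f({e}));  O := G ∩ [m, 2km]
4:     drop every stored S_v with v ∉ O
5:     for v ∈ O do
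6:         if |S_v| < k and Δ(e | S_v) ≥ (v/2 − f(S_v))/(k − |S_v|)
7:             then S_v := S_v ∪ {e}
8: return the best stored S_v, or ∅ if there is none
```

**THEOREM 4.3** ([1, Theorem 5.3]). *Algorithm 2 has the following guarantees.*

- *Its output has at most $k$ elements and value at least $(1/2-\varepsilon)\mathrm{OPT}$.*
- *It reads the stream once, with $O((k\log k)/\varepsilon)$ memory and $O((\log k)/\varepsilon)$ update time.*

## 5. BEYOND LOGARITHMIC UPDATE TIME

This section is not needed for the results above. At every moment, $f(B)$ approximates the optimum of the elements seen so far. While $f(B)$ is much smaller than $k\tau$, the sieve $S_\tau$ thus loses little by ignoring the stream. A prefix of small value is discarded in a similar spirit in [5]. Here the idea removes the dependence of the update time on $k$.

**THEOREM 5.1.** *Add the condition $\tau\le 8f(B)/(\varepsilon k)$ to line 4 of Algorithm 1. Then:*

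- *The output satisfies $|B|\le k$ and $f(B)\ge\mathrm{OPT}/(2+2\varepsilon)\ge(1/2-\varepsilon)\mathrm{OPT}$.*
- *The algorithm reads the stream once, with $O(k/\varepsilon)$ memory and $O(\varepsilon^{-1}\log\min\{2k,1/\varepsilon\})$ update time.*

## 6. CONCLUSIONS

The one-pass guarantee of $1/2-\varepsilon$ can be proved without identifying a correct guess of OPT. Once the thresholds at most $f(B)/k$ are dropped, the chain (1) holds for all that remain. It enforces the cardinality constraint, makes the size bounds decay geometrically, and turns the smallest remaining threshold into a certificate for the output.

## APPENDIX

**Proof of Proposition 4.1.** For the first claim, $f(\emptyset)\ge0$ and each accepted element adds at least $\tau$. For the second, every rejected element had gain below $\tau$ on arrival, and by submodularity it still does at the end. Adding the elements of $S^*\setminus S$ to $S$ one at a time gives
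$$\mathrm{OPT}\le f(S\cup S^*)\le f(S)+\sum_{e\in S^*\setminus S}\Delta(e\mid S)\le f(S)+k\tau.\qquad\square$$

**Proof of Theorem 4.2.** Since $f(B)$ never decreases, a live threshold $\tau$ has been live from the start. Line 4 skips it only when $\tau>f(B)\ge f(\{e\})\ge\Delta(e\mid S_\tau)$. So $S_\tau$ has accepted exactly the elements of gain at least $\tau$, and both parts of Proposition 4.1 apply. By the first part and line 6, the chain (1) holds for every live $\tau$ between arrivals.

*Feasibility.* By (1), a live sieve has fewer than $k$ elements before an arrival, hence at most $k$ after it. Every candidate for $B$ is therefore feasible.

*Value.* At the end, $\mathrm{OPT}\le f(S_\tau)+k\tau\le f(B)+k\tau$ for every live $\tau$. The infimum of the live thresholds is at most $(1+\varepsilon)f(B)/k$, so $\mathrm{OPT}\le(2+\varepsilon)f(B)$.

*Memory.* The thresholds of the stored sieves are distinct powers of $1+\varepsilon$ above $f(B)/k$. Between arrivals, (1) gives
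$$\sum_\tau|S_\tau|\le\sum_\tau\frac{f(B)}{\tau}\le k\sum_{j\ge0}(1+\varepsilon)^{-j}=k\Bigl(1+\frac1\varepsilon\Bigr).$$
The set $B$ and the arriving element add at most $k+1$.

*Time.* The interval $(f(B)/k,f(B)]$ contains at most $\lceil\log_{1+\varepsilon}k\rceil$ grid points. This bounds both the number of sieves stored before an arrival and the number tested in line 5. Each costs $O(1)$: sieves are append-only lists with cached values, and $B$ is recorded as a list together with a length. $\square$

**Proof of Theorem 4.3.** Feasibility and the resource bounds follow from the size test and from $|O|\le1+\log_{1+\varepsilon}(2k)$.

Let $b$ be the value of the output. Take any $v\in G$ with $v>\max\{2b,\mathrm{OPT}\}$, and put $\tau=v/(2k)$. Since $m$ never decreases and $m\le\mathrm{OPT}<v$, the value $v$ never leaves $O$ once it has entered. So $S_v$ only grows, and $f(S_v)\le b$ throughout. We claim that
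$$\tau|S_v|\le f(S_v)\le b<k\tau$$
holds at all times. It holds initially. Suppose it holds before an arrival. Then $|S_v|<k$, the surplus $\sigma=f(S_v)-\tau|S_v|$ is nonnegative, and the gain required in line 6 is
$$\frac{k\tau-f(S_v)}{k-|S_v|}=\tau-\frac{\sigma}{k-|S_v|}\in[\tau-\sigma,\ \tau].$$
An accepted element thus gains at least $\tau-\sigma$ and leaves the surplus nonnegative, which proves the claim.

If an element $e$ has gain at least $\tau$, then $m\ge f(\{e\})\ge\tau$, so $v\in O$. The required gain is at most $\tau$, so $e$ is accepted. Proposition 4.1 now gives $\mathrm{OPT}\le b+v/2$. Taking the infimum over $v$,
$$\mathrm{OPT}\le b+(1+\varepsilon)\max\{b,\mathrm{OPT}/2\}.$$
Hence $b\ge\min\{\tfrac1{2+\varepsilon},\tfrac{1-\varepsilon}2\}\,\mathrm{OPT}\ge(1/2-\varepsilon)\mathrm{OPT}$. $\square$

**Proof of Theorem 5.1.** A sieve $S_\tau$ still accepts only elements of gain at least $\tau$. So (1), feasibility and the memory bound hold as before. The interval in line 4 now contains at most $\lceil\log_{1+\varepsilon}\min\{k,8/\varepsilon\}\rceil$ grid points, which gives the update time.

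Let $b_t$ be $f(B)$ after $t$ arrivals, and let $\mathrm{OPT}_t$ be the optimum over $e_1,\dots,e_t$. We prove $\mathrm{OPT}_t\le(2+2\varepsilon)b_t$ by strong induction, starting from $\mathrm{OPT}_0=b_0$.

Fix $t\ge1$ and a threshold $\tau$ that is live after $t$ arrivals. Let $s\le t$ be the last arrival at which $\tau$ failed the added condition, or $s=0$ if there is none. If $s\ge1$, then both $b_{s-1}$ and $f(\{e_s\})$ are below $\varepsilon k\tau/8$. The induction hypothesis and $2+2\varepsilon\le3$ then give
$$\mathrm{OPT}_s\le\mathrm{OPT}_{s-1}+f(\{e_s\})\le3b_{s-1}+f(\{e_s\})\le\varepsilon k\tau/2.$$

Split an optimal set for time $t$ into its part $P$ among $e_1,\dots,e_s$ and the remainder $Q$. Then $f(P)-f(\emptyset)\le\varepsilon k\tau/2$, which is trivial when $s=0$. After arrival $s$, the sieve $S_\tau$ accepts every element of gain at least $\tau$, so every element of $Q$ has gain below $\tau$ on $S_\tau$ at time $t$. By monotonicity and submodularity,
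$$\mathrm{OPT}_t\le f(S_\tau\cup Q)+f(P)-f(\emptyset)\le b_t+(1+\varepsilon/2)k\tau.$$
Taking the infimum over live $\tau$ gives $\mathrm{OPT}_t\le b_t+(1+\varepsilon/2)(1+\varepsilon)b_t\le(2+2\varepsilon)b_t$. $\square$
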